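\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{How large must the rank be in the rank-$r$ relaxation of real phase retrieval?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-$r$ relaxation of Chen and Hung replaces the unknown vector in the amplitude least squares problem by an $n\times r$ matrix. For real frames and noiseless data, we determine how large $r$ must be to remove all non-global local minimizers.
Let $N\ge 2n-1$ and $2\le r\le n-1$. Some injective frame of $N$ vectors has such a minimizer, for some signal, if and only if $N\ge 3r$. The frames that have one for a given signal form a set of positive measure if and only if $N\ge (r+1)(r+2)/2$. Both thresholds are attained by equal-norm tight frames of full spark from which PhaseLift recovers the signal.
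We also find the rank required by the frames of all sizes with condition number at most $\kappa$. With $c=\sqrt{2/\pi}$ and $\kappa<\kappa_*=(1-c)^{-1/2}$, it equals $c/(4(\kappa^{-2}-\kappa_*^{-2}))$ up to an additive absolute constant.
\end{abstract}

\section{Introduction}

In real phase retrieval, a nonzero signal $x_0\in\R^n$ is to be found, up to sign, from the magnitudes $b=|Ax_0|$. Here the \emph{frame} $A\in\R^{N\times n}$ is a matrix of rank $n\ge2$ with rows $a_i^\top$. PhaseLift \cite{CSV}, in its feasibility form, looks for a matrix $Z\succeq0$ with $a_i^\top Za_i=b_i^2$ for all $i$. We say that it \emph{recovers} $x_0$ if $x_0x_0^\top$ is the only such matrix.

To avoid computing with $n\times n$ matrices, Chen and Hung \cite[Section 2.4]{CH} minimize
\begin{equation}\label{loss}
\ell(X)=\big\|\,|AX|-b\,\big\|^2,\qquad X\in\R^{n\times r},
\end{equation}
where $|AX|$ is the vector of row norms of $AX$. The minimum is zero. We call a local minimizer with $\ell(X)>0$ a \emph{rank-$r$ trap}. For $r\ge n$ there are no traps, and the hope behind the relaxation is that a much smaller rank will do. The experiments in \cite{CH} use $r\le3$.

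That paper also singles out three favorable properties of a frame. It is \emph{standardized} if $A^\top A=I$. It has \emph{equal norm} if all the $\|a_i\|$ agree. It satisfies the \emph{rank* condition}, also called full spark, if $N>n$ and any $n$ rows are independent.

The closest guarantee for (\ref{loss}) is due to McRae \cite{McRae}. He bounds the loss at second-order critical points by a term of order $1/r$, and deduces that a sufficiently large constant rank works for sub-Gaussian frames. We know of no earlier lower bound on $r$ for (\ref{loss}) with noiseless data beyond rank one.

More is known for other Burer--Monteiro factorizations. For the Max-Cut relaxation of size $N$, Boumal, Voroninski and Bandeira \cite{BVB} show that $r(r+1)/2>N$ suffices for almost every cost matrix and that $r>N/2$ suffices for all. Waldspurger and Waters \cite{WW} find the exact generic threshold, $r(r+1)/2+r>N$. O'Carroll, Srinivas and Vijayaraghavan \cite{OSV} construct non-global local minimizers at $r=N/2$. Bhojanapalli et al.\ \cite{BBJN} give a bad second-order critical point at rank $n-1$ for a quadratic penalty with general linear constraints. Problem (\ref{loss}) can be put in Max-Cut form \cite{WdAM}, but the resulting cost matrices form a null set. So neither the generic theorems nor the counterexamples transfer to it. For matrix sensing, Zhang \cite{Zhang} gives the sharp relation between the rank and the restricted isometry constant, under a hypothesis that phase retrieval measurements generally violate.

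In this paper we determine the rank that (\ref{loss}) requires. In Section 2 we take $N\ge2n-1$ and $2\le r\le n-1$. We prove that an injective frame with a rank-$r$ trap exists exactly when $N\ge3r$, and that traps occur on a set of frames of positive measure exactly when $N\ge(r+1)(r+2)/2$. The examples have all three favorable properties, and PhaseLift recovers their signals. In particular, once $N\ge3n-3$, every rank from $2$ to $n-1$ can fail.

In Section 3 we ask when a rank independent of the dimension suffices. In terms of the bi-Lipschitz condition number of $x\mapsto|Ax|$, we give upper and lower bounds on the rank that differ by an additive constant. Two auxiliary facts are proved in the appendices. Frames are real and data are noiseless throughout.

\subsection{Notation}

Products $u\circ v$, quotients $u/v$ and squares $u^2$ of vectors are taken entrywise. For a subspace $V\subset\R^N$, let $V^2$ be the span of the products $u\circ v$ with $u,v\in V$. If $V$ is the range of a matrix $F\in\R^{N\times r}$ with rows $F_i^\top$, then
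\[
V^2=\{(F_i^\top EF_i)_{i=1}^N:\ E\in\R^{r\times r}\},
\]
and $\dim V^2$ is the dimension of the span of the matrices $F_iF_i^\top$.

A frame is \emph{injective} if $|Ax|=|Ax'|$ implies $x=\pm x'$. This requires $N\ge2n-1$, and it holds if $N\ge 2n-1$ and the rank* condition is satisfied \cite{BCE}, \cite[Section 1.2]{CH}.

The loss is invariant under $X\mapsto XO$ for orthogonal $O$. A trap $X$ is \emph{strict} if $\ell(X')>\ell(X)$ for all $X'$ near $X$ outside this orbit. For invertible $R$, replacing $(A,x_0,X)$ by $(AR^{-1},Rx_0,RX)$ changes neither the loss nor the success of PhaseLift. Thus we may always standardize $A$.

\subsection{Local minimizers}

The following optimality conditions, including (\ref{mcrae}), are essentially those of \cite[Section 3]{McRae}. We give the short proof.

\begin{prop}\label{opt}
Let $X$ be a local minimizer of $\ell$, and write $F=AX$ and $h=|F|$. Then $h_i>0$ whenever $b_i>0$. Set $w_i=b_i/h_i$ if $b_i>0$ and $w_i=0$ otherwise, and let
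\[
y_i=1-w_i,\qquad S=A^\top\diag(y)A,\qquad \Gamma=-x_0^\top Sx_0 .
\]
Then $SX=0$, and
\begin{equation}\label{second}
\tr(H^\top SH)+\sum_{b_i>0}\frac{w_i}{h_i^2}\,(a_i^\top HF_i)^2\ge0\quad\text{for all }H\in\R^{n\times r}.
\end{equation}
Moreover,
\begin{equation}\label{gamma}
\Gamma=\sum_i(1+w_i)(b_i-h_i)^2\ge\ell(X).
\end{equation}
If $A$ is standardized, then
\begin{equation}\label{mcrae}
(r-1)\,\Gamma\le\dist(x_0,\range X)^2 .
\end{equation}
\end{prop}

\begin{proof}
We have $\ell(X)=\|AX\|_F^2-2\sum_ib_i\|X^\top a_i\|+\|b\|^2$. Suppose that $h_i=0<b_i$, and take $H=x_0e_1^\top$. By the convexity of the norm,
\[
\ell(X+tH)+\ell(X-tH)-2\ell(X)\le2t^2\|b\|^2-4|t|b_i^2 .
\]
This is negative for small $t\neq0$, a contradiction. Hence $\ell$ is smooth near $X$. The coefficients of $t$ and $t^2$ in $\ell(X+tH)$ are $2\tr(H^\top SX)$ and the left side of (\ref{second}). This proves $SX=0$ and (\ref{second}).

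Since $y\cdot h^2=\tr(X^\top SX)=0$, we have $\Gamma=\sum_i(w_i-1)(b_i^2-h_i^2)$, which is (\ref{gamma}).

Let $v$ be the component of $x_0$ orthogonal to $\range X$, so that $v^\top Sv=-\Gamma$. Summing (\ref{second}) over $H=ve_j^\top$, $j=1,\dots,r$, gives $r\Gamma\le\sum_iw_i(a_i\cdot v)^2$. For a standardized frame the right side equals $\|v\|^2+\Gamma$.
\end{proof}

\section{Ratio $N/r$}

\begin{thm}\label{main}
Let $N\ge2n-1$ and $2\le r\le n-1$.
\begin{enumerate}
\item[(a)] There exist an injective frame $A\in\R^{N\times n}$ and a signal with a rank-$r$ trap if and only if $N\ge3r$.
\item[(b)] Fix $x_0\ne0$. If $N<(r+1)(r+2)/2$, then almost every $A\in\R^{N\times n}$ has no rank-$r$ trap. Otherwise some frame has a strict rank-$r$ trap, and all frames near it have a rank-$r$ trap.
\end{enumerate}
The frame in (a) and the frame with a strict trap in (b) can be chosen standardized, with equal norm and the rank* condition, and such that PhaseLift recovers the signal.
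\end{thm}

For instance, at the minimal size $N=2n-1$, almost every frame is free of traps from rank about $2\sqrt n$ on, while the worst frames need rank about $2n/3$. The proof occupies the next three subsections.

\subsection{Injective frames}

The first step is a dimension count of the kind used in \cite{BVB,WW}.

\begin{prop}\label{count}
Let $X$ be a rank-$r$ trap of any frame, and let $V=\range(AX)$. Then $\dim V=r$, $Ax_0\notin V$, and
\[
N\ge\dim V^2+r+1 .
\]
If $A$ is injective, then $N\ge3r$.
\end{prop}

\begin{proof}
Write $f=Ax_0$. By (\ref{gamma}), $\Gamma>0$. Insert $H=x_0\xi^\top+XE$ in (\ref{second}) and use $SX=0$ to get
\[
\Gamma\|\xi\|^2\le\sum_{b_i>0}\frac{w_i}{h_i^2}\big(f_i\,F_i\cdot\xi+F_i^\top EF_i\big)^2 .
\]
Thus $f\circ F\xi\notin V^2$ for every $\xi\neq0$. So $F$ has rank $r$, and $V^2+f\circ V$ has dimension $\dim V^2+r$. Since $SX=0$, the vector $y$ is orthogonal to this space. But $y\cdot f^2=-\Gamma\neq0$. Hence the space is a proper subspace of $\R^N$, and $f\notin V$.

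Now let $A$ be injective, so that $F$ is an injective frame for $\R^r$. Select $\dim V^2$ rows whose matrices $F_iF_i^\top$ span all the others. Their measurements determine all the measurements, so they also form an injective frame for $\R^r$. Hence $\dim V^2\ge2r-1$.
\end{proof}

This proves the necessity in (a). It also shows that traps require $r\le n-1$.

\subsection{Special frames}

We next show that the count in Proposition \ref{count} is attained. We start from data that are fitted exactly by a wrong matrix of rank $r$, as in the $6\times3$ counterexample of \cite[Section 1.5]{CH}. Then we perturb the frame so that this matrix stops fitting the data but remains a local minimizer.

Rescaling the rows changes the loss, so equal norm has to be built into the construction. For a matrix $B$ with the rank* condition, Appendix A provides positive weights $\mathbf d(B)$ with product one, continuous in $B$, such that standardizing $\diag(\mathbf d(B))^{1/2}B$ gives rows of equal norm.

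\begin{prop}\label{build}
Let $N\ge2n-1$ and $2\le r\le n-1$. Let $m$ be either $2r-1$ or $r(r+1)/2$, and suppose that $N\ge m+r+1$. Then there are a standardized frame $A\in\R^{N\times n}$, with equal norm and the rank* condition, and a signal recovered by PhaseLift, for which $\ell$ has a rank-$r$ trap. If $m=r(r+1)/2$, the trap is strict.
\end{prop}

\begin{proof}
\emph{Step 1: points on a curve.}
Take the exponents $k_j=j-1$ in the first case and $k_j=2^{j-1}-1$ in the second, for $j=1,\dots,r$. The sums $k_j+k_l$ take exactly $m$ values. Let
\[
\phi(t)=(\lambda,t^{k_2},\dots,t^{k_r})^\top ,
\]
where $\lambda>0$ is chosen so that the polynomial $\|\phi(t)\|^2$ has simple complex roots. This excludes only finitely many $\lambda$. As $r\ge2$, the analytic function $\|\phi(t)\|$ is then not rational. Therefore, for either fixed sign, each of the two families
\[
\{t^{k_j}\}\cup\{\pm\|\phi(t)\|\},\qquad \{t^{k_j+k_l}\}\cup\{\pm t^{k_j}\|\phi(t)\|\}
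\]
is linearly independent. They contain $r+1$ and $m+r$ functions, respectively.

For nodes $0<t_1<\dots<t_N$, put
\[
F_i=\phi(t_i),\qquad h_i=\|F_i\|,\qquad f_i^0=(-1)^ih_i,\qquad V=\range F .
\]
Evaluate either family at the nodes, using the sign $(-1)^i$ at $t_i$. Each maximal minor of the resulting matrix is analytic in $(t_1,\dots,t_N)\in\R^N$. It is not identically zero, because independent rows can be chosen one at a time. Hence we can choose the nodes so that the following hold.
\begin{enumerate}
\item[(i)] $W=V+\R f^0$ has dimension $r+1$, and its nonzero vectors have at most $r$ zero entries.
\item[(ii)] $\dim V^2=m$. The space $V^2+f^0\circ V$ has dimension $m+r$, and its nonzero vectors have at most $m+r-1$ zero entries.
\end{enumerate}
All $r\times r$ minors of the generalized Vandermonde matrix $F$ are positive. By Cramer's rule, any $r+1$ consecutive rows satisfy a linear relation with strictly alternating signs. Adding these relations, we obtain $z\in\R^N$ with
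\begin{equation}\label{z}
F^\top z=0,\qquad z_if_i^0>0\quad\text{for all }i .
\end{equation}

\emph{Step 2: the remaining columns.}
By (ii) and $N\ge m+r+1$, the space $V^2+f^0\circ V$ contains no coordinate vector. So some vector $y^0$ orthogonal to it has no zero entry. Since $N\ge2n-1$, we may assume, after changing its sign, that $y^0$ has at least $n$ positive entries.

Consider the nondegenerate bilinear form $\sum_iy_i^0u_iv_i$. It vanishes on $W\times W$, because $(f^0)^2=h^2\in V^2$. The complement of $W$ with respect to this form is $K=(y^0\circ W)^\perp$. Passing to $K/W$ lowers the positive index by $r+1$. So the form is positive definite on some subspace of $K$ of dimension $n-r-1$.

We claim that there is $G^0\in\R^{N\times(n-r-1)}$, with columns in $K$, such that
\[
(G^0)^\top\diag(y^0)G^0\succ0\quad\text{and}\quad B^0=[F,\ f^0,\ G^0]\ \text{ satisfies the rank* condition.}
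\]
If $r=n-1$, then $G^0$ is empty and the claim is (i). If $r\le n-2$, every nonzero vector of $y^0\circ W$ has at least $N-r>n$ nonzero entries. Hence $K$ projects onto any $n$ coordinates, while $W$ projects injectively. Each maximal minor of $B^0$ is thus a nonzero polynomial on $K^{n-r-1}$. Positive definiteness holds on a nonempty open set, and the claim follows.

\emph{Step 3: the perturbation.}
Let $d^0=\mathbf d(B^0)$. For small $\epsilon$ and weights $d$ near $d^0$, we look for $y$ and $f$ with
\begin{equation}\label{system}
y\perp V^2,\qquad f_i=f_i^0\,(1-\epsilon y_i/d_i),\qquad F^\top(y\circ f)=0 .
\end{equation}
By (ii), the map $\eta\mapsto F^\top(\eta\circ f^0)$ takes $(V^2)^\perp$ onto $\R^r$. Restrict $y-y^0$ to an $r$-dimensional subspace on which this map is bijective. The implicit function theorem gives a smooth solution $y(\epsilon,d)$ of (\ref{system}) with $y(0,d)=y^0$. Since $y\cdot h^2=0$,
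\begin{equation}\label{nu}
y\cdot f^2=-\epsilon\nu,\qquad\text{where }\ \nu=\sum_i\frac{h_i^2y_i^2}{d_i}\Big(2-\frac{\epsilon y_i}{d_i}\Big)>0 .
\end{equation}
Define
\[
\omega=y+\frac{\epsilon\nu}{z\cdot f}\;\frac zf .
\]
The space $y\circ V+\R(\omega\circ f)$ equals $y^0\circ W$ at $\epsilon=0$. So it has dimension $r+1$ and varies smoothly. Project the columns of $G^0$ onto its orthogonal complement, call the result $G$, and put
\[
B(\epsilon,d)=[F,\ f,\ G].
\]
Then $B(0,d)=B^0$ for every $d$.

Let $\log d$ range over a small closed ball about $\log d^0$ in the hyperplane of vectors with sum zero. For small $\epsilon>0$, the matrix $B(\epsilon,d)$ satisfies the rank* condition, and $\log d\mapsto\log\mathbf d(B(\epsilon,d))$ maps the ball continuously into itself. Let $d$ be a fixed point, which exists by Brouwer's theorem. Take
\[
A=\diag(d)^{1/2}B(\epsilon,d),\qquad x_0=e_{r+1}.
\]
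After standardization this frame has equal norm and satisfies the rank* condition. We verify the other claims before standardization.

\emph{Step 4: the trap.}
Split the rows of $X$ according to the columns of $B$:
\[
X=\begin{pmatrix}T\\ \xi^\top\\ \Xi\end{pmatrix},\qquad X_*=\begin{pmatrix}I_r\\0\\0\end{pmatrix},\qquad\beta=|BX|^2 .
\]
Below, $X$ lies in a small neighborhood of $X_*$. This neighborhood and the positive constants $C_j$ do not depend on the small parameter $\epsilon$.

We have $\ell(X)=\sum_id_i(\sqrt{\beta_i}-|f_i|)^2$. As a function of $\beta$, this is strongly convex near $h^2$, and its gradient at $h^2$ is $\epsilon y$ by (\ref{system}). Since $y\cdot h^2=0$,
\begin{equation}\label{convex}
\ell(X)-\ell(X_*)\ge\epsilon\,y\cdot\beta+C_1^{-1}\|\beta-h^2\|^2 .
\end{equation}
Now $y\cdot\beta=\tr(X^\top B^\top\diag(y)BX)$. By construction, $F^\top\diag(y)B=0$. Also $f^\top\diag(y)f=-\epsilon\nu$, and $G^\top(y\circ f)=O(\epsilon)$ because $G^\top(\omega\circ f)=0$. The block $G^\top\diag(y)G$ is uniformly positive definite. Therefore
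\begin{equation}\label{linear}
y\cdot\beta\ge C_2^{-1}\|\Xi\|_F^2-C_2\,\epsilon\|\xi\|^2 .
\end{equation}
Next,
\[
\beta-h^2=\big(|FT|^2-h^2\big)+2f\circ(FT\xi)+O\big(\|\Xi\|_F+\|\xi\|^2\big).
\]
The first term lies in $V^2$. By (ii), the distance of the second term from $V^2$ is at least a fixed positive multiple of $\|\xi\|$. Hence
\begin{equation}\label{xi}
\|\xi\|^2\le C_3\big(\|\beta-h^2\|^2+\|\Xi\|_F^2\big).
\end{equation}
Combining (\ref{convex})--(\ref{xi}) gives
\[
\ell(X)-\ell(X_*)\ge\big(C_1^{-1}-C_2C_3\epsilon^2\big)\|\beta-h^2\|^2+\big(C_2^{-1}\epsilon-C_2C_3\epsilon^2\big)\|\Xi\|_F^2 .
\]
Both coefficients are positive for small $\epsilon>0$. So $X_*$ is a local minimizer, and $\ell(X_*)=\epsilon^2\sum_ih_i^2y_i^2/d_i>0$.

If $\ell(X)=\ell(X_*)$, then $\beta=h^2$, $\Xi=0$ and $\xi=0$. Thus $F_i^\top(TT^\top-I)F_i=0$ for all $i$. When $m=r(r+1)/2$ this forces $T$ to be orthogonal, so the trap is strict.

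\emph{Step 5: PhaseLift.}
Let $M=B^\top\diag(\omega)B$, a linear combination of the matrices $a_ia_i^\top$. By (\ref{z})--(\ref{nu}) and the definition of $G$, we have $Mx_0=B^\top(\omega\circ f)=0$. For $v\in V$ and $u\in\range G$, not both zero,
\[
\omega\cdot(v+u)^2=y\cdot u^2+\frac{\epsilon\nu}{z\cdot f}\sum_i\frac{z_i}{f_i}(v_i+u_i)^2>0 .
\]
So $M\succeq0$ and its kernel is $\R x_0$. A feasible $Z\succeq0$ satisfies $\tr(MZ)=x_0^\top Mx_0=0$. It is therefore a multiple of $x_0x_0^\top$, and the data fix the multiple to be one.
\end{proof}

The choice $m=2r-1$ completes the proof of (a). The choice $m=r(r+1)/2$ gives the strict trap in (b), since a rotation and a scaling take the signal to any prescribed $x_0\ne0$.

\begin{rem}[Persistence of strict traps]\label{persist}
The orbit of a strict trap $X$ has arbitrarily small compact neighborhoods on whose boundary $\ell>\ell(X)$. Any continuous function uniformly close to $\ell$ on such a neighborhood has a local minimizer inside it, with value close to $\ell(X)$. This proves the assertion in (b) about nearby frames. It also shows that strict traps survive the term $-\gamma\sigma_1(X)$, which rewards the leading singular value in \cite{CH}, when $\gamma$ is small enough for the given frame.
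\end{rem}

\subsection{Generic frames}

It remains to prove the first assertion of (b).

\begin{prop}
Fix $x_0\neq0$, and let $n<N<(r+1)(r+2)/2$. Then almost every $A\in\R^{N\times n}$ has no rank-$r$ trap.
\end{prop}

\begin{proof}
We may assume that $A$ satisfies the rank* condition and that $f=Ax_0$ has no zero entry. Let $L=\range A$. The pairs $(L,f)$ with $0\ne f\in L$ form a manifold of dimension $n(N-n+1)$, and $A\mapsto(L,f)$ is a submersion. It suffices to show that the pairs with a trap lie in a semialgebraic set of smaller dimension.

Given a trap, let $F,h,y,V$ be as in Propositions \ref{opt} and \ref{count}, and put $m=\dim V^2$. Then $N-m\ge r+1$, and hence $m<r(r+1)/2$. We count parameters for each such $m$.

Some $m$ of the matrices $F_iF_i^\top$ span all of them, and they do not span all symmetric matrices. Once these $m$ rows are fixed, each of the other $N-m$ rows lies in a proper algebraic subset of $\R^r$. Thus $V$ ranges over a set of dimension at most $r(N-r)-(N-m)$.

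Given $V$, the pair $(h^2,y)\in V^2\times(V^2)^\perp$ has $N$ parameters. It determines $f$ up to the signs of its entries, since $|f_i|=(1-y_i)h_i$.

Finally, $V+\R f\subset L\subset(y\circ V)^\perp$. We check that $\dim(y\circ V)=r$. Since $y\ne0$ and $F$ has no zero row, $y\circ V$ contains a nonzero vector. This vector is orthogonal to $L$, so it has more than $n$ nonzero entries by the rank* condition. The same then holds for $y$. A nonzero $v\in V$ has fewer than $n$ zero entries, so $y\circ v\ne0$. Hence $L$ ranges over a Grassmannian of dimension $(n-r-1)(N-r-n)$.

The total dimension is at most
\begin{align*}
&r(N-r)-(N-m)+N+(n-r-1)(N-r-n)\\
&\qquad=n(N-n+1)+r-(N-m)<n(N-n+1).\qedhere
\end{align*}
\end{proof}

\section{Reduction of $r$ via the condition number}

The size of a frame does not guarantee that a bounded rank works. We now show how far stability does. Let $L_A$ and $U_A=\|A\|$ be the best constants in
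\[
L_A\min_\pm\|x\pm x'\|\le\big\|\,|Ax|-|Ax'|\,\big\|\le U_A\min_\pm\|x\pm x'\| ,
\]
and let $\kappa(A)=U_A/L_A$. Xia, Xu and Xu \cite{XXX} prove that $\kappa(A)\ge\sqrt{\pi/(\pi-2)}\approx1.659$ for every real frame, and that Gaussian frames approach this value as $N/n\to\infty$.

It is convenient to work with
\[
\rho(A)=\max\{\,|u|\cdot|v|:\ u,v\in\range A\text{ orthonormal}\,\},
\]
which standardization does not change. We have
\begin{equation}\label{rhokappa}
\rho(A)\le1-\kappa(A)^{-2},\quad\text{with equality if $A$ is standardized.}
\end{equation}
The inequality follows by applying the lower Lipschitz bound when $Ax,Ax'$ are orthonormal. The equality is the reduction to orthogonal pairs of \cite{AAFG}. Indeed,
\[
\big\||Ax|-|Ax'|\big\|^2=\sum_i\min_\pm\,(a_i\cdot(x\pm x'))^2 .
\]
Shrinking the longer of $x\pm x'$ to the length of the shorter does not increase this sum, and it makes $x\perp x'$. For a standardized frame the sum is then at least $(1-\rho(A))\|x\pm x'\|^2$.

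Let $\theta$ be uniform on the unit sphere of $\R^r$ and let $g=\sqrt r\,\theta$. Put $c=\sqrt{2/\pi}$ and $c_r=\E|g_1|$. Then $c/c_r$ is the mean length of a standard Gaussian vector in $\R^r$ divided by $\sqrt r$. Hence
\begin{equation}\label{cr}
c\le c_r\le1,\qquad c_r=c\Big(1+\frac1{4r}\Big)+O(r^{-2}).
\end{equation}

\subsection{Recoverability}

\begin{thm}\label{upper}
There is an absolute constant $C$ with the following property. Let $r\ge3$, and suppose that
\[
\rho(A)^2<c_r^2\Big(1-\frac1{r-1}\Big)\Big(1-\frac1{4(r-1)}\Big)
\quad\text{or}\quad
\rho(A)\le c\Big(1-\frac1{4r}\Big)-\frac C{r^2}.
\]
Then for every signal $x_0$, every local minimizer $X\in\R^{n\times r}$ of $\ell$ satisfies $XX^\top=x_0x_0^\top$.
\end{thm}

For example, $c_4=8/(3\pi)$, and the first condition shows that rank $4$ suffices for every frame with $\kappa(A)\le1.72$.

We pass from vectors to matrices by averaging over the sphere, as in the proof of the little Grothendieck inequality; see \cite{Pisier}. To obtain the coefficient $1/4$ in the second condition, we keep the gain that comes from an unbalanced column.

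\begin{prop}\label{round}
Let $A$ be standardized and $r\ge2$. Let $u\in\R^n$ and $Y\in\R^{n\times r}$ satisfy $Y^\top u=0$, and write $\|Ye_1\|^2=\lambda\|Y\|_F^2$ with $0\le\lambda\le1$. Then
\[
|Au|\cdot|AY|\le\frac{\rho(A)}{c_r}\big(1-\eta_0(\lambda-1/r)^2\big)\,\|u\|\,\|Y\|_F ,
\]
where $\eta_0\in(0,1)$ is an absolute constant.
\end{prop}

\begin{proof}
Assume that $\|u\|=\|Y\|_F=1$. We have $\E|AYg|=c_r|AY|$ entrywise, and $Yg\perp u$. So $c_r\,|Au|\cdot|AY|\le\rho(A)\,\E\|Yg\|$. Moreover,
\[
\E\big[\|Yg\|^2\,\big|\,g_1\big]=\lambda g_1^2+(1-\lambda)\frac{r-g_1^2}{r-1}=1+\Delta(g_1^2-1),\qquad\Delta=\frac{\lambda r-1}{r-1}.
\]
Here $|\lambda-1/r|\le|\Delta|\le1$. We use $\sqrt{1+t}\le1+t/2$ for all $t\ge-1$, and $\sqrt{1+t}\le1+t/2-t^2/12$ for $|t|\le1$. With Jensen's inequality, these give
\[
\E\|Yg\|\le1-\frac{\Delta^2}{12}\cdot\frac9{16}\,\mathbb P(|g_1|\le1/2).
\]
The probability is positive for each $r\ge2$ and has a positive limit as $r\to\infty$.
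\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Standardize $A$, and write $\rho=\rho(A)$, $\epsilon=1/(r-1)$ and $\delta=\dist(x_0,\range X)$. Either hypothesis gives $\rho<c_r$.

Suppose that $\delta=0$. Then $h=b$ by (\ref{gamma}) and (\ref{mcrae}). The matrix $x_0x_0^\top-XX^\top$ has at most one positive and at most $r$ negative eigenvalues. So it equals $uu^\top-YY^\top$ with $Y\in\R^{n\times r}$ and $Y^\top u=0$. Then $|Au|=|AY|$ and $\|u\|=\|Y\|_F$. Proposition \ref{round} gives $\|u\|^2\le(\rho/c_r)\|u\|^2$. Hence $u=0$, $Y=0$ and $XX^\top=x_0x_0^\top$.

Now suppose that $\delta>0$. We derive a lower bound on $\rho$ that contradicts both hypotheses. The idea is to make $x_0$ orthogonal to $X$ by a hyperbolic rotation.

The function $\|x_0-X\zeta\|^2/(1-\|\zeta\|^2)$ tends to infinity at the boundary of the unit ball of $\R^r$. So it has a minimizer $\zeta$ inside the ball. After rotating the columns $X_1,\dots,X_r$ of $X$, we may assume that $\zeta=ze_1$ with $0\le z<1$. Let $\chi=(1-z^2)^{-1/2}$, and define $u$ and the columns of $Y$ by
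\[
u=\chi(x_0-zX_1),\qquad Y_1=\chi(X_1-zx_0),\qquad Y_j=X_j\quad(j\ge2).
\]
Then
\[
x_0=\chi(u+zY_1),\qquad X_1=\chi(Y_1+zu),\qquad x_0x_0^\top-XX^\top=uu^\top-YY^\top .
\]
Stationarity at $\zeta$ reads $X^\top u=\chi z\|u\|^2e_1$, which says that $Y^\top u=0$. Scale $x_0$ and $X$ together so that $\|u\|=1$. Put $t=\|Y\|_F$ and $a=\|Y_1\|^2=\lambda t^2$.

Let $\alpha=|Au|$ and $\beta=|AY|$. Entrywise,
\[
b^2-h^2=\alpha^2-\beta^2,\qquad b\le\chi(\alpha+z\beta),\qquad h\le\chi(\beta+z\alpha).
\]
When $h_i>0$, it follows that
\[
(1+w_i)(b_i-h_i)^2=\frac{(b_i^2-h_i^2)^2}{h_i(b_i+h_i)}\ge\frac{(\alpha_i-\beta_i)^2}{\chi^2(1+z)} .
\]
When $h_i=0$, we have $b_i=0$ and $\alpha_i=\beta_i$. So (\ref{gamma}) and (\ref{mcrae}) give
\begin{equation}\label{boost}
\|\alpha-\beta\|^2\le\epsilon\,(1+z)\,\chi^2\delta^2 .
\end{equation}

Note that $\chi\delta=\dist(u,\range X)$. If $a>0$, the squared distance from $u$ to the line through $Y_1+zu$ is $a/(a+z^2)$. Since $az\le z^2+a^2/4$,
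\[
(1+z)\chi^2\delta^2\le\frac{a(1+z)}{a+z^2}\le1+\frac a4 .
\]
If $a=0$, then $z=0$, as otherwise $u\in\range X$. The bound $(1+z)\chi^2\delta^2\le1+a/4$ holds in this case too.

Let $\sigma=(\rho/c_r)(1-\eta_0(\lambda-1/r)^2)$. By Proposition \ref{round} and (\ref{boost}),
\[
1+t^2-2\sigma t\le\epsilon\,(1+\lambda t^2/4).
\]
As $\epsilon<1$, this forces $t>0$ and $\sigma^2\ge(1-\epsilon)(1-\epsilon\lambda/4)$. In particular $\rho^2\ge c_r^2(1-\epsilon)(1-\epsilon/4)$, which contradicts the first hypothesis.

For the second hypothesis, put $\mu=\lambda-1/r$. Then
\[
\frac{\rho}{c_r\sqrt{1-\epsilon}}\ge\Big(1-\frac{\epsilon\lambda}4\Big)(1+\eta_0\mu^2)
\ge1-\frac\epsilon{4r}-\frac{\epsilon\mu}4+\frac{\eta_0\mu^2}2
\ge1-\frac\epsilon{4r}-\frac{\epsilon^2}{32\eta_0}.
\]
By (\ref{cr}), $\rho\ge c(1-1/(4r))-O(r^{-2})$. This is a contradiction if $C$ is large enough.
\end{proof}

\subsection{Well-conditioned frames with traps}

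The next example shows that the coefficient $1/4$ cannot be improved. Part of its sensing vectors lie on a circular cone about $x_0$, and the rest are orthogonal to $x_0$.

\begin{thm}\label{lower}
Let $r\ge2$, and let $s\in(1-1/r,1)$ be rational. There is a standardized frame $A$ for $\R^{r+1}$, with equal norm, such that
\[
\rho(A)\le\sqrt s\,c_r+C/r^2 ,
\]
where $C$ is an absolute constant, and such that the following hold for $x_0=e_1$. PhaseLift recovers $x_0$, and $\ell$ has a strict rank-$r$ trap $X_*$ with $X_*^\top x_0=0$ and $\ell(X_*)=1-s$.
\end{thm}

\begin{proof}
Draw $k$ independent Haar orthogonal $r\times r$ matrices. Let $\Theta$ be the list of their columns and the negatives of these columns, and write $\E_\Theta$ for the average over $\Theta$. Odd functions have average zero, and $\E_\Theta\,\theta\theta^\top=I/r$. Hence the rows
\[
\frac{(1,\ \sqrt{sr}\,\theta^\top)}{\sqrt{2rk}},\qquad\frac{(0,\ \sqrt{(1-s)r}\,\theta^\top)}{\sqrt{2rk}},\qquad\theta\in\Theta,
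\]
form a standardized frame.

Replacing a row by $j$ copies of it, each divided by $\sqrt j$, changes none of $A^\top A$, $\rho(A)$ and $\ell$. The two squared row norms have a rational ratio, so we can make all the norms equal in this way. The rows of the second kind span $x_0^\perp$ and have $b_i=0$. Thus a feasible $Z\succeq0$ vanishes on $x_0^\perp$, and PhaseLift recovers $x_0$, as in \cite[Section 1.4]{CH}.

Let $X$ have first row $\xi^\top$ and remaining block $T$. Then
\[
\ell(X)=1+\|\xi\|^2+\|T\|_F^2-2\,\E_\Theta\big\|\xi+\sqrt{sr}\,T^\top\theta\big\| .
\]
Let $X_*$ be given by $\xi=0$ and $T=\sqrt{s/r}\,I$. By the polar decomposition, any $X$ near $X_*$ can be rotated so that $T=\sqrt{s/r}\,I+E$ with $E$ small and symmetric. We apply
\[
\|s\theta+v\|=s+\theta\cdot v+\frac{\|v\|^2-(\theta\cdot v)^2}{2s}+O(\|v\|^3)
\]
with $v=\xi+\sqrt{sr}\,E\theta$. This gives
\[
\ell(X)=1-s+\Big(1-\frac{r-1}{rs}\Big)\|\xi\|^2+r\,\E_\Theta(\theta^\top E\theta)^2+O\big(\|\xi\|^3+\|E\|_F^3\big).
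\]
By the law of large numbers, the quadratic part is almost surely positive definite for large $k$. So $X_*$ is a strict trap.

It remains to bound $\rho(A)$. For $r=2$ the bound is trivial if $C\ge4$, so let $r\ge3$. By the law of large numbers and equicontinuity, as $k\to\infty$ the number $\rho(A)$ converges almost surely to the maximum of
\[
J=\E\,|\alpha+\sqrt s\,u\cdot g|\,|\beta+\sqrt s\,v\cdot g|+(1-s)\,\E\,|u\cdot g|\,|v\cdot g|
\]
over orthonormal pairs $(\alpha,u),(\beta,v)\in\R\times\R^r$. We may assume that $|\alpha|\le|\beta|$. Bessel's inequality gives $\alpha^2\le1-\beta^2=\|v\|^2$.

Put $p=\alpha+u\cdot g$ and $q=\beta+v\cdot g$. The two factors in the first term of $J$ are the absolute values of
\[
\sqrt s\,p+(1-\sqrt s)\alpha\qquad\text{and}\qquad q-(1-\sqrt s)\,v\cdot g ,
\]
and each has second moment at most one. We use the Cauchy--Schwarz inequality, $1-\sqrt s\le1-s\le1/r$, and then Proposition \ref{sphere} of Appendix B. This gives
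\[
J\le\sqrt s\,\E|pq|+\frac{3\|v\|}r\le\sqrt s\,c_r-\sqrt s\,\eta_1\|v\|^2+\frac{3\|v\|}r\le\sqrt s\,c_r+\frac9{4\sqrt s\,\eta_1r^2},
\]
where $\eta_1>0$ is an absolute constant. A large $k$ completes the proof.
\end{proof}

For $\kappa\ge1$, let $r(\kappa)$ be the least $r_0\ge1$ such that no real frame with $\kappa(A)\le\kappa$, of any size, has a trap of any rank $r\ge r_0$ for any signal. Let $\kappa_*=(1-c)^{-1/2}\approx2.224$.

\begin{cor}
For $\kappa<\kappa_*$,
\[
r(\kappa)=\frac{c}{4(\kappa^{-2}-\kappa_*^{-2})}+O(1),
\]
with an absolute implied constant. For $\kappa\ge\kappa_*$, no such $r_0$ exists.
\end{cor}

\begin{proof}
Let $D=\kappa^{-2}-\kappa_*^{-2}$, so that $1-\kappa^{-2}=c-D$. Apply (\ref{rhokappa}) together with Theorem \ref{upper}, and with Theorem \ref{lower} for $s=1-1/r+1/r^2$. We obtain an absolute constant $C'\ge3$ such that, for $r\ge3$,
\[
\frac{4D}c\ge\frac1r+\frac{C'}{r^2}\ \text{ excludes traps,}\qquad\frac{4D}c\le\frac1r-\frac{C'}{r^2}\ \text{ gives a frame with a trap.}
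\]
If $D>0$, the first inequality holds for $r\ge c/(4D)+C'$, and the second holds for $2C'\le r\le c/(4D)-2C'$. If $D\le0$, the second holds for all $r\ge C'$.
\end{proof}

\begin{rem}[The largest loss at a trap]
For $r\ge2$, every local minimizer for every frame satisfies
\[
\ell(X)\le\|b\|^2/r ,
\]
and Theorem \ref{lower} shows that the constant is optimal. To prove the bound, standardize $A$ and let $\|b\|=1$. From $y\cdot h^2=0$ we get $\|h\|^2=b\cdot h=1-\ell(X)$. The Cauchy--Schwarz inequality gives
\[
1\le(w\cdot b^2)(b\cdot h)=(1+\Gamma)(1-\ell(X)),
\]
and $\Gamma\le1/(r-1)$ by (\ref{mcrae}). This sharpens the bound $\|b\|^2/(r-1)$ that follows from \cite[Theorem 2]{McRae}.
\end{rem}

\subsection{Conclusions}

Standardization, equal norm, the rank* condition and the success of PhaseLift do not together make a small rank safe. For $n\ge3$ and $N\ge\max\{2n-1,6\}$, the rank from which on all injective real frames are free of traps is exactly $\min\{n,\lfloor N/3\rfloor+1\}$, and these four properties do not lower it. A condition number $\kappa<\kappa_*$ does give a rank independent of the dimension, and this rank is now known up to an additive constant.

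Our results concern the objective (\ref{loss}). We have not analyzed the alternating direction iteration of \cite{CH}, which is not a descent method. We also do not claim that the non-strict traps survive the singular value term used there. The corresponding thresholds for complex frames are not treated here.

\appendix
\section{Continuity of the standardization}

The equal-norm scaling appears in \cite[Section 2.5]{CH} and goes back to Tyler \cite{Tyler} and Forster \cite{Forster}. We need its continuity, which follows from the usual convex formulation, as in Barthe \cite{Barthe}.

Let $B\in\R^{N\times n}$ satisfy the rank* condition. By the Cauchy--Binet formula,
\[
\Psi_B(u):=\log\det\big(B^\top\diag(e^u)B\big)=\log\sum_{|I|=n}\det(B_I)^2\exp\Big(\sum_{i\in I}u_i\Big),
\]
and all the coefficients are positive. Suppose that $u\neq0$ and $\sum_iu_i=0$. Since $n<N$, the sums $\sum_{i\in I}u_i$ are not all equal, and the largest is positive. So $\Psi_B$ is strictly convex on the hyperplane $\sum_iu_i=0$ and coercive there, locally uniformly in $B$. Its minimizer $u(B)$ on the hyperplane is therefore unique and continuous in $B$.

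The derivative $\partial\Psi_B/\partial u_i$ is the squared norm of the $i$-th row of the orthonormal factor in the QR factorization of $\diag(e^{u/2})B$. At $u(B)$ these derivatives are all equal. Thus $\mathbf d(B)=e^{u(B)}$ has the properties used in Section 2.2.

\section{An inequality on the sphere}

\begin{prop}\label{sphere}
Let $r\ge3$. Let $(\alpha,u),(\beta,v)\in\R\times\R^r$ be orthonormal with $|\alpha|\le|\beta|$, and put $p=\alpha+u\cdot g$ and $q=\beta+v\cdot g$. Then
\[
\E|pq|\le c_r-\eta_1\|v\|^2,\qquad\eta_1=2^{-14}.
\]
\end{prop}

\begin{proof}
The density of $g_1$ is proportional to $(r-t^2)^{(r-3)/2}$ on $|t|<\sqrt r$. It is largest at zero, where it equals $c_r(r-1)/(2r)\le c_r/2$. Integration by parts gives
\begin{equation}\label{stein}
\E\,(r-g_1^2)\psi'(g_1)=(r-1)\,\E\,g_1\psi(g_1)
\end{equation}
for locally Lipschitz $\psi$.

Since $\alpha^2+\beta^2\le1$, we have $\alpha^2\le1/2$. After a rotation and a change of sign,
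\[
p=\frac{\tau+g_1}{\sqrt{1+\tau^2}},\qquad q=\lambda\frac{1-\tau g_1}{\sqrt{1+\tau^2}}+\mu g_2 ,
\]
where $0\le\tau\le1$ and $\lambda^2+\mu^2=1$. The assumption $|\alpha|\le|\beta|$ says that $\lambda^2\ge\tau^2$.

Let $G=|g_1|$ and $M=|\tau+g_1|$. Put $m=\E M=\E\max(\tau,G)$ and $T=\E\,G\mathbf 1_{G>\tau}$. The density of $G$ is at most $c_r$, so
\[
c_r\le m\le c_r(1+\tau^2/2),\qquad T\ge c_r(1-\tau^2/2)\ge c_r/2 .
\]
By symmetry, $\E\,Mg_1=\E\,G\min(\tau,G)\ge\tau T$. Taking $\psi(t)=t|\tau+t|$ in (\ref{stein}) gives
\[
\E\,Mg_1^2-m=\E\,(1-G^2/r)\,G\mathbf 1_{G>\tau}\in[0,T].
\]
Consequently,
\[
\E\,M(1-\tau g_1)^2\le(1+\tau^2)m-\tau^2T,\qquad\E\,Mg_2^2=\frac{rm-\E\,Mg_1^2}{r-1}\le m .
\]
The cross term in $\E\,Mq^2$ is odd in $g_2$ and vanishes. Hence
\[
\E|p|\cdot\E|p|q^2\le\frac1{1+\tau^2}\Big(m^2-\frac{\tau^4mT}{1+\tau^2}\Big)
\le\frac{c_r^2}{1+\tau^2}\Big(\Big(1+\frac{\tau^2}2\Big)^2-\frac{\tau^4}4\Big)=c_r^2 .
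\]

Let $\mathbb P'$ be the probability measure with density $|p|/\E|p|$. Since $\E|p|\ge c/\sqrt2\ge1/2$,
\[
(\E|pq|)^2=\E|p|\cdot\E|p|q^2-(\E|p|)^2\operatorname{Var}_{\mathbb P'}|q|\le c_r^2-\tfrac14\operatorname{Var}_{\mathbb P'}|q| .
\]
This settles the case $v=0$. If $v\neq0$, the density of $q$ under $\mathbb P$ is at most $1/(2\|v\|)$. So for any number $t$, the event $\big||q|-t\big|\le\|v\|/32$ has probability at most $1/16$. By the Cauchy--Schwarz inequality, its probability under $\mathbb P'$ is at most $1/2$. Thus $\operatorname{Var}_{\mathbb P'}|q|\ge2^{-11}\|v\|^2$ and $(\E|pq|)^2\le c_r^2-2^{-13}\|v\|^2$. As $c_r\le1$, the claim follows.
\end{proof}

\end{document}
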